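# The value of the multiplier in nonconvex duality with quadratic augmenting functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much an optimal multiplier improves the quadratic penalty bound of a nonconvex problem when the penalty parameter is fixed. We compare this gain with the penalty paid at the penalized solution, assuming that the constraint violations of these solutions are bounded. For $m$ constraints, the gain integrated over all right-hand sides lies between $2/(m+1)$ and $m$ times the integrated penalty. Both constants are attained, and for one constraint the two integrals are equal. For inequality constraints, with averages taken against a slowly varying density, the extreme ratios have the exact orders $m^{-1/2}$ and $m^{1/3}$. In contrast, for inequality constraints with a primal function bounded above, the gain is zero whenever the augmenting function depends only on the positive part of its argument.

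**Keywords** Augmented Lagrangian functions · Duality gap · Penalty · Moreau envelope

## 1 Introduction

Augmented Lagrangian duality for nonconvex problems goes back to Rockafellar [14]. It was developed for general augmenting functions by Rockafellar and Wets [15] and by Huang and Yang [9]. Dolgopolik [4] gives a recent unified account. Exactness at a finite penalty parameter has been established for mixed integer linear and quadratic programs by Feizollahi et al. [6] and Gu et al. [8].

Nedich and Ozdaglar [12] treat augmented duality and penalty methods in a single picture. A set $V\subset\mathbb R^m\times\mathbb R$ is supported from below by a concave surface $w=\xi-c\sigma(u)-\mu'u$, and the intercept $\xi$ bounds the optimal value. The dual problem may tilt the surface by a multiplier $\mu$, whereas the penalized problem must keep $\mu=0$. Their separation theorem concerns sets that extend upward, as those arising from inequality constraints do. It shows that, under their assumptions, the multiplier is not needed if $c$ may be arbitrarily large.

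This leaves open what the multiplier is worth at a fixed $c$. For $\sigma(u)=\frac12\|u\|^2$ and a right-hand side $b$, we compare two quantities:

- *The gain* $G(b)$: the increase in the intercept when $\mu$ is optimized.
- *The penalty* $P(b)$: the value of the term $c\sigma$ at the solution of the penalized problem.

For convex problems, one step of the method of multipliers gives $G\ge P$. Under second-order conditions there is also a local theory of the advantage of multipliers (see Bertsekas [2]). For general nonconvex problems no pointwise comparison is possible. Take $m=c=1$, and let the primal function equal $1/2$ for $u<0$ and $0$ for $u\ge0$. Then
$$G(b)=|b|(1-|b|),\qquad P(b)=b^2/2\qquad\text{for }-1<b<0,$$
and both vanish almost everywhere else. The ratio $G/P$ takes every positive value, yet both functions have integral $1/6$.

We show that this equality is an instance of a general law. For every set $V$ whose penalized values are finite and whose violations are bounded,
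$$\frac{2}{m+1}\int P\le\int G\le m\int P, \tag{1}$$
and both constants are attained. Upward extension changes the dependence on $m$. If $\langle\cdot\rangle$ is the mean against a density that varies slowly on the scale of the violations, then for such sets
$$C^{-1}m^{-1/2}\langle P\rangle\le\langle G\rangle\le Cm^{1/3}\langle P\rangle \tag{2}$$
with a universal constant $C$. Neither order can be improved. No convexity, smoothness, or constraint qualification is assumed.

Several ingredients come from other fields. One integral formula in Sect. 4 is the real counterpart of the expansion of Aubin's $J$-functional in Kähler geometry [1, 16], and the lower bound in (1) amounts to keeping its first term. We interpolate with the regularizations of Lasry and Lions [10], and change variables as in McCann's displacement interpolation [11]. For a grid on the line, the case $m=1$ of (1) reflects the known factor 2 between the mean squared errors of dual and Voronoi quantization (see Pagès and Wilbertz [13]). To our knowledge, the comparison of the two duals, the upper bound in (1), and both orders in (2) are new.

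Section 2 sets up the problem, and Sect. 3 collects preliminary results. We prove (1) in Sect. 4. In Sect. 5 we prove (2), show that it is sharp, and consider augmenting functions with unbounded level sets. In Sect. 6 we estimate the fraction of the mean penalty gap that the multiplier removes.

### 1.1 Notation and basic facts

We write $x'y$ for the inner product, $\|x\|$ for the Euclidean norm, and $\|x\|_1$ for the $\ell_1$ norm. The vector of ones is $\mathbf 1$. The vectors $u^+$ and $u^-$ have components $\max\{0,u_i\}$ and $\min\{0,u_i\}$. Vectors are ordered componentwise, and $\preceq$ is the semidefinite order. A dot denotes differentiation in the variable $s$. The letter $C$ denotes universal positive constants, which we do not optimize.

Following [12], a set $V$ *extends upward in $u$-space* if $(u,w)\in V$ and $\bar u\ge u$ imply $(\bar u,w)\in V$.

We use Piola's identity: for a smooth map from $\mathbb R^m$ to itself, each row of the cofactor matrix of its Jacobian has zero divergence [5, Sect. 8.1].

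## 2 Geometric setting

In this section, we define the gain and the penalty, and state our assumption.

### 2.1 Penalized and dual values

Let $V\subset\mathbb R^m\times\mathbb R$ be nonempty, and fix $c>0$. The geometric dual function of [12], with the vertical axis placed at $b$, is
$$d_b(c,\mu)=\inf_{(u,w)\in V}\{w+c\sigma(u-b)+\mu'(u-b)\}.$$
Except in Sect. 5.3, we take $\sigma(u)=\frac12\|u\|^2$.

**Definition 1** The *penalized value*, the *dual value*, and the *gain* are
$$e(b)=d_b(c,0),\qquad h(b)=\sup_{\mu\in\mathbb R^m}d_b(c,\mu),\qquad G(b)=h(b)-e(b).$$

Completing the square gives $d_b(c,\mu)=e(b-\mu/c)-\|\mu\|^2/(2c)$, so that
$$h(b)=\sup_y\Big\{e(y)-\frac c2\|y-b\|^2\Big\}. \tag{3}$$
When $V=\mathrm{epi}(p)$, the functions $e$ and $h$ are the Moreau envelope and the proximal hull of $p$ [15].

Suppose that $e$ is finite. Then $e-\frac c2\|\cdot\|^2$ is concave, so $e$ is locally Lipschitz and differentiable almost everywhere. Let $b$ be a point of differentiability, and let $\{(u_k,w_k)\}\subset V$ be a minimizing sequence for $e(b)$. Using this sequence in the definition of $e(b+z)$ gives
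$$\limsup_{k\to\infty}\,c\,z'(u_k-b)\le e(b)-e(b+z)+\frac c2\|z\|^2\qquad\text{for all }z.$$
Letting $z\to0$ along the coordinate axes shows that $u_k-b$ converges to $u(b)=-\nabla e(b)/c$. We call $u(b)$ the *violation*, and define the *penalty* by
$$P(b)=c\sigma(u(b))=\frac{\|\nabla e(b)\|^2}{2c}. \tag{4}$$

### 2.2 Averaging over the right-hand side

For a probability density $\omega$ on $\mathbb R^m$, we write $\langle\varphi\rangle=\int\varphi\,\omega$.

**Assumption 1** There are scalars $r$ and $\kappa$ such that:

(a) The function $e$ is finite, and $\|u(b)\|\le r$ for almost every $b$.

(b) The density $\omega$ is positive, $\log\omega$ is $\kappa$-Lipschitz, and $\epsilon=\kappa r$ satisfies $\epsilon\le 1/(2m)$.

For example, let $V=\mathrm{epi}(p)$, where $p$ is finite and
$$|p(u)-p(v)|\le L_0+L_1\|u-v\|\qquad\text{for all }u,v. \tag{5}$$
This includes all bounded functions, continuous or not. Since $e\le p$, we have $\frac c2\|u(b)\|^2\le L_0+L_1\|u(b)\|$. Thus part (a) holds with $r=2L_1/c+\sqrt{2L_0/c}$. For any fixed density with Lipschitz logarithm, part (b) then holds for all large $c$, with $\epsilon=O(c^{-1/2})$.

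Part (b) implies $\|\nabla\omega\|\le\kappa\omega$ almost everywhere. Integration by parts therefore gives
$$|\langle\operatorname{div}Y\rangle|\le\kappa\langle\|Y\|\rangle \tag{6}$$
for every bounded $C^1$ vector field $Y$ with bounded derivatives.

## 3 Preliminary results

Dividing the $w$-coordinate by $c$ divides $G$ and $P$ by $c$ and leaves the violation unchanged. Hence we take $c=1$ in the proofs of Sects. 3–5.

### 3.1 Properties of the penalized value

**Definition 2** A function $e:\mathbb R^m\to\mathbb R$ is *admissible* if it is $r$-Lipschitz and $e-\frac12\|\cdot\|^2$ is concave. It is *regular* if, in addition, it is smooth with bounded derivatives of every positive order. For an admissible function we define $h$, $G$, and $P$ through (3) and (4).

Under Assumption 1(a) the penalized value is admissible. It is also nonincreasing if $V$ extends upward in $u$-space.

**Lemma 1** *Let $e$ be admissible.*

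(a) *The function $e$ is the penalized value of the set $\mathrm{epi}(h)$.*

(b) *There are regular functions $e_k$ whose gains and penalties satisfy $\langle G_k\rangle\to\langle G\rangle$ and $\langle P_k\rangle\to\langle P\rangle$. They are nonincreasing if $e$ is.*

*Proof* (a) The finite convex function $\varphi=\frac12\|\cdot\|^2-e$ has conjugate $h+\frac12\|\cdot\|^2$. Hence
$$\inf_x\{h(x)+\tfrac12\|x-b\|^2\}=\tfrac12\|b\|^2-\varphi^{**}(b)=e(b).$$

(b) Convolve $e$ with nonnegative mollifiers of shrinking compact support. This preserves admissibility and monotonicity. The convergence $e_k\to e$ is uniform, so $h_k\to h$ uniformly by (3). Finally, $\nabla e_k\to\nabla e$ boundedly and almost everywhere. □

It therefore suffices to prove our inequalities for regular functions.

### 3.2 Interpolation between the two values

For regular $e$, let $v_0=e$ and
$$v_s(x)=\sup_y\Big\{e(y)-\frac{\|y-x\|^2}{2s}\Big\}\qquad\text{for }0<s\le1.$$
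The functions $v_s$ increase to $v_1=h$ as $s\uparrow1$.

**Lemma 2** *Let $e$ be regular and $0\le s<1$. The map $y\mapsto x=y-s\nabla e(y)$ is a diffeomorphism of $\mathbb R^m$, and $v_s(x)$ is smooth in $(s,x)$. With $g_s=\nabla v_s$, we have:*

(a) *$g_s(x)=\nabla e(y)$ and $\dot v_s=\frac12\|g_s\|^2$. In particular, $G=\frac12\int_0^1\|g_s\|^2ds$.*

(b) *$-I/s\preceq\nabla^2v_s\preceq I/(1-s)$ for $s>0$. The Hessians are uniformly bounded while $s$ stays away from $1$.*

(c) *$\frac12s(1-s)\|g_s\|^2\le v_s-e\le G\le r^2/2$.*

*Proof* The map is the gradient of the smooth strongly convex function $\frac12\|y\|^2-se(y)$, so it is a diffeomorphism. Its inverse gives the unique maximizer in the definition of $v_s$. Hence
$$v_s(x)=e(y)-\frac s2\|\nabla e(y)\|^2.$$
Smoothness follows from the implicit function theorem, and (a) from the envelope theorem.

With $H=\nabla^2e(y)\preceq I$, we have $\nabla^2v_s(x)=H(I-sH)^{-1}$, which gives (b).

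Concavity of $e-\frac12\|\cdot\|^2$ gives $e(x)\le e(y)-(s-s^2/2)\|\nabla e(y)\|^2$. This proves the first inequality in (c). The others follow from (a). □

## 4 Gain theorem for general sets

In this section, we compare gain and penalty without assuming that $V$ extends upward.

**Proposition 1** (General sets) *Under Assumption 1,*
$$\frac{2\exp(-2\epsilon)}{m+1}\,\langle P\rangle\le\langle G\rangle\le\frac{m\exp(\epsilon)}{1-m\epsilon}\,\langle P\rangle.$$

*Proof* Let $e$ be regular, and put $g=\nabla e$, $H=\nabla^2e$, and $S=I-H\succeq0$. Let $J_s$ and $U_s$ be the determinant and the cofactor matrix of
$$I-sH=(1-s)I+sS.$$
Define the polynomials
$$E(s)=\tfrac12\langle\|g\|^2J_s\rangle,\qquad A(s)=\tfrac12\langle g'SU_sg\rangle,\qquad B(s)=\tfrac12\langle g'U_sg\rangle,$$
and let $T=\int_0^1E(s)\,ds$. We have $E(0)=\langle P\rangle$. Since $(I-sH)U_s=J_sI$,
$$E=(1-s)B+sA. \tag{7}$$

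*Step 1* We compare $\langle G\rangle$ with $T$. By Lemma 2(a) and a change of variables,
$$\langle G\rangle=\int_0^1\!\!\int\tfrac12\|g(y)\|^2J_s(y)\,\omega(y-sg(y))\,dy\,ds.$$
Since $\|g\|\le r$, it follows that $\exp(-\epsilon)T\le\langle G\rangle\le\exp(\epsilon)T$.

*Step 2* We differentiate $E$. We have $\dot J_s=-\operatorname{tr}(U_sH)$, and Piola's identity gives
$$\operatorname{div}(\|g\|^2U_sg)=\|g\|^2\operatorname{tr}(U_sH)+2g'HU_sg.$$
Moreover, $0\preceq U_s\preceq J_sI/(1-s)$ for $s<1$. Using $H=I-S$ and (6), we obtain
$$\dot E=2(B-A)+R,\qquad |R(s)|\le\frac{\epsilon E(s)}{1-s}. \tag{8}$$

*Step 3* We express $E(0)$ and $T$ through $A$ and $B$. Equations (7) and (8) give
$$\frac d{ds}\big[(1-s)^2E\big]=-2(1-s)A+(1-s)^2R,$$
$$\frac d{ds}\big[s(1-s)E\big]=(1-s)B-sA+s(1-s)R.$$
Put $\rho_1=\int_0^1(1-s)^2R\,ds$ and $\rho_2=\int_0^1s(1-s)R\,ds$. By (8), $|\rho_1|+|\rho_2|\le\epsilon T$. Integrating both identities and using (7), we find
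$$E(0)=2\int_0^1(1-s)A\,ds-\rho_1, \tag{9}$$
$$T=2\int_0^1sA\,ds-\rho_2=2\int_0^1(1-s)B\,ds+\rho_2. \tag{10}$$

*Step 4* We use the positivity of $S$. Since $U_s\succeq(1-s)^{m-1}I$, we have $B\ge(1-s)^{m-1}E(0)$. Hence (10) gives
$$(1+\epsilon)T\ge\frac{2}{m+1}E(0).$$

In an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i\ge0$,
$$g'SU_sg=\sum_ig_i^2\lambda_i\prod_{j\ne i}(1-s+s\lambda_j).$$
Thus $A$ is a nonnegative combination of the polynomials $q_k(s)=s^k(1-s)^{m-1-k}$, $0\le k\le m-1$. The beta integral shows that
$$\frac{\int_0^1sq_k\,ds}{\int_0^1(1-s)q_k\,ds}=\frac{k+1}{m-k}\le m.$$
By (9) and (10), $T\le m(E(0)+\rho_1)-\rho_2\le mE(0)+m\epsilon T$. Combining the two bounds on $T$ with Step 1 completes the proof. □

For Lebesgue measure the error factors disappear.

**Proposition 2** (Sharp constants) *Under Assumption 1(a), the inequalities (1) hold, with integrals over $\mathbb R^m$ taking values in $[0,\infty]$. In particular, $\int G=\int P$ when $m=1$. For every $m$, each constant is attained by a set for which both integrals are finite and positive.*

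*Proof* Apply Proposition 1 with $\omega$ proportional to $\exp(-\kappa\|b\|)$, cancel the normalizing constant, and let $\kappa\downarrow0$. Monotone convergence gives (1).

For sharpness, let $V=\mathrm{epi}(p)$ and write $\rho=\|b\|$. In both cases below, $G$ and $P$ vanish for $\rho>1$.

*Case 1* Let $p(0)=0$ and $p=1/2$ elsewhere. For $\rho<1$ we have $e=P=\rho^2/2$, and (3) gives $G=\rho(1-\rho)$.

*Case 2* Let $p=1/2$ on the open unit ball and $p=0$ elsewhere. For $0<\rho<1$ we have $e=P=(1-\rho)^2/2$, and (3) again gives $G=\rho(1-\rho)$.

Against $\rho^{m-1}d\rho$, the gain has integral $1/((m+1)(m+2))$. The penalty has integral $1/(2(m+2))$ in Case 1 and $1/(m(m+1)(m+2))$ in Case 2. The ratios are $2/(m+1)$ and $m$. □

A linear change of variables extends Proposition 2 to $\sigma(u)=u'Qu$ for any symmetric positive definite $Q$.

## 5 Gain theorem for sets extending upward

Neither extremal set in Proposition 2 extends upward in $u$-space. In this section, we determine the effect of that requirement.

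### 5.1 Bounds on the gain

For regular $e$, put $F(s)=\frac12\langle\|g_s\|^2\rangle$ and $\Gamma=\langle G\rangle$. By Lemma 2,
$$F(0)=\langle P\rangle,\qquad\int_0^1F\,ds=\Gamma,\qquad\dot F=\langle g_s'\nabla^2v_s\,g_s\rangle.$$
In particular, $\dot F\le2F/(1-s)$, and so
$$F(s)\le F(0)/(1-s)^2. \tag{11}$$

The next lemma shows that $F$ can change quickly only when the gradient is spread over many coordinates. It splits a vector into its largest components and a tail, a standard device in sparse approximation [7].

**Lemma 3** *Let $e$ be regular and let Assumption 1(b) hold. Let $0<s<1$, $t=\min\{s,1-s\}$, and $K>0$. Then*
$$\mp\dot F(s)\le12KF(s)+\frac4t\Big\langle\min\Big\{\|g_s\|^2,\frac{\|g_s\|_1^2}{K}\Big\}\Big\rangle,$$
*with the minus sign for $s\le1/2$ and the plus sign for $s\ge1/2$.*

*Proof* Write $g=g_s$ and $N=2I\mp\nabla^2v_s$, so that $\mp\dot F\le\langle g'Ng\rangle$. Lemma 2(b) gives $0\preceq N\preceq(2/t)I$. Applying (6) to the field with components $g_i^3/3$, we get
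$$\Big\langle\sum_ig_i^2N_{ii}\Big\rangle\le(2+\epsilon/3)\langle\|g\|^2\rangle\le6F.$$

At each point write $g=a+z$, where $a$ retains the $\min\{\lfloor K\rfloor,m\}$ components of largest absolute value. Since $N\succeq0$,
$$a'Na\le\Big(\sum_i|a_i|\sqrt{N_{ii}}\Big)^2\le K\sum_ig_i^2N_{ii}.$$
Every component of $z$ has absolute value at most $\|g\|_1/K$. Hence $\|z\|^2\le\min\{\|g\|^2,\|g\|_1^2/K\}$. The result follows from $g'Ng\le2a'Na+2z'Nz$. □

**Proposition 3** (Sets extending upward) *Let Assumption 1 hold, and let $V$ extend upward in $u$-space. Then, with a universal constant $C$,*
$$C^{-1}m^{-1/2}\langle P\rangle\le\langle G\rangle\le Cm^{1/3}\langle P\rangle.$$

*Proof* Let $e$ be regular and nonincreasing. By Lemma 2(a), $g_s\le0$, so $\|g_s\|_1=-\mathbf 1'g_s$ is a directional derivative of $v_s$.

*Step 1* We show that
$$\langle\|g_s\|_1^2\rangle\le11m\Gamma\qquad\text{for }0<s\le1/2. \tag{12}$$
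Restrict $(1-s)v_s$ to a line parallel to $\mathbf 1$, parametrized by arc length. By Lemma 2, this is an admissible function of one variable. Its penalty is $(1-s)^2\|g_s\|_1^2/(2m)$.

The inequality $\|z-x\|^2\le\|z-y\|^2/s+\|y-x\|^2/(1-s)$ implies
$$v_s(y)-\frac{\|y-x\|^2}{2(1-s)}\le h(x).$$
Hence the gain of the restricted function is at most $(1-s)(h-v_s)\le(1-s)G$.

On almost every such line, $\omega$ can be normalized to a density satisfying Assumption 1(b) in dimension one. By Lemma 1(a), Proposition 1 applies there. Integrating over the lines gives
$$\exp(-2\epsilon)(1-s)\langle\|g_s\|_1^2\rangle\le2m\Gamma,$$
and (12) follows.

*Step 2* We prove the lower bound. For $0<s\le1/2$, Lemma 3 and (12) give
$$-\dot F\le\inf_{K>0}\Big\{12KF+\frac{44m\Gamma}{sK}\Big\}\le46\sqrt{m\Gamma F/s}.$$
Integrating the derivative of $\sqrt{F+\eta}$ and letting $\eta\downarrow0$, we obtain
$$\sqrt{F(0)}\le\sqrt{F(s)}+46\sqrt{m\Gamma s}.$$
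Since $\int_0^1F\,ds=\Gamma$, some $s\in(0,1/(2\sqrt m)]$ has $F(s)\le2\sqrt m\,\Gamma$. This choice gives $F(0)\le C\sqrt m\,\Gamma$.

*Step 3* Put $\gamma=v_s-e$ and $\Lambda=\sqrt{mF(0)\Gamma}$. We show that
$$\langle\|g_s\|_1\sqrt\gamma\rangle\le2\Lambda\qquad\text{for }0\le s<1. \tag{13}$$
We have
$$(\|g_s\|_1-\|g_0\|_1)\sqrt\gamma=-\operatorname{div}\big(\tfrac23\gamma^{3/2}\mathbf 1\big).$$
By Lemma 2(c), $0\le\gamma\le G\le r^2/2$. Thus (6) and the Cauchy–Schwarz inequality give
$$\langle\|g_s\|_1\sqrt\gamma\rangle\le\langle\|g_0\|_1\sqrt\gamma\rangle+\tfrac12\epsilon\sqrt m\,\Gamma\le\sqrt2\,\Lambda+\tfrac12\epsilon\sqrt m\,\Gamma.$$
Proposition 1 gives $\Gamma\le4mF(0)$. Since $\epsilon\le1/(2m)$, it follows that $\epsilon\sqrt m\,\Gamma\le\Lambda$, which proves (13).

*Step 4* We prove the upper bound. Let $1/2\le s<1$, $t=1-s$, and $K=1/(24t)$. Lemma 2(c) gives $\|g_s\|\le2\sqrt{\gamma/t}$, so
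$$\min\Big\{\|g_s\|^2,\frac{\|g_s\|_1^2}K\Big\}\le\frac{\|g_s\|\,\|g_s\|_1}{\sqrt K}\le10\|g_s\|_1\sqrt\gamma.$$
By Lemma 3 and (13), $\dot F\le F/(2t)+80\Lambda/t$. Equivalently,
$$\frac d{ds}\big[\sqrt{1-s}\,F(s)\big]\le\frac{80\Lambda}{\sqrt{1-s}}.$$
For $0<\delta\le1/2$, integration yields
$$F(s)\le\sqrt{\frac{\delta}{1-s}}\,\big(F(1-\delta)+160\Lambda\big)\qquad\text{for }1-\delta\le s<1.$$
We use this estimate on $[1-\delta,1)$ and (11) on $[0,1-\delta]$, and obtain
$$\Gamma\le\frac{3F(0)}\delta+320\,\delta\sqrt{mF(0)\Gamma}\le\frac{3F(0)}\delta+\frac\Gamma2+C\delta^2mF(0).$$
The choice $\delta=\frac12m^{-1/3}$ gives $\Gamma\le Cm^{1/3}F(0)$. □

### 5.2 Sharpness of the two orders

A single random construction gives both examples. It subtracts from a linear function a Poisson maximum of the kind used to represent max-stable processes [3].

**Proposition 4** (Sharpness) *There is a universal constant $C$ with the following property. For every $m$ there is an $r>0$ such that, for every density satisfying Assumption 1(b), there are sets $V_1$ and $V_2$ with*
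$$\langle G\rangle<Cm^{-1/2}\langle P\rangle\ \text{ for }V_1,\qquad\langle G\rangle>C^{-1}m^{1/3}\langle P\rangle\ \text{ for }V_2.$$
*Both sets are epigraphs of nonincreasing Lipschitz functions and satisfy Assumption 1(a) with $c=1$.*

*Proof* The epigraph of $u\mapsto-\mathbf 1'u$ has $G=P=m/2$, so we may assume that $m$ is large.

*Step 1* We introduce a product distribution. For $0<\lambda\le1$, let
$$\Phi(x)=\lambda\mathbf 1'x+\tfrac12\|x^-\|^2,\qquad Z=\int\exp(-\Phi).$$
The function $\Phi$ has bounded level sets. Let $\xi$ have density $\exp(-\Phi)/Z$, and let $\eta$ be an independent exponential variable with mean $1$.

The components of $\xi$ are independent, each with normalizing constant
$$\frac1\lambda+\int_0^\infty\exp(\lambda\tau-\tau^2/2)\,d\tau.$$
For $j=0,2,4$, the integral $\int_0^\infty\tau^j\exp(\lambda\tau-\tau^2/2)\,d\tau$ lies between positive universal constants. Hence $\|\xi^-\|^2$ has mean $k\ge m\lambda/C$ and variance at most $Cm\lambda$. Chebyshev's inequality gives
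$$\mathbb E\min\Big\{\eta,\frac{\eta^2}{2\|\xi^-\|^2}\Big\}\le\mathbb P\big(\|\xi^-\|^2<k/2\big)+\frac2k\le\frac C{m\lambda}, \tag{14}$$
where division by zero gives $+\infty$. Choose $\bar t$ so large that the event $\Omega=\{\Phi(\xi)+\eta\le\bar t\}$ satisfies $\mathbb E[\eta;\Omega]\ge1/2$ and $\mathbb E[\|\xi^-\|^2;\Omega]\ge k/2$.

*Step 2* We construct a random admissible function. Let $\{(a_j,t_j)\}_{j\ge1}$ be a Poisson process on $\mathbb R^m\times[\min\Phi,\bar t]$ with intensity $Z^{-1}\exp(-t)\,da\,dt$. Put
$$\delta_j(x)=t_j-\Phi(x-a_j),\qquad\psi_0(x)=-\lambda\mathbf 1'x,\qquad\psi_j=\psi_0-\delta_j,\qquad\psi=\min_{j\ge0}\psi_j.$$
Call $j\ge1$ *active at $x$* if $\delta_j(x)>0$. Almost surely, only finitely many indices are active in any bounded region.

For $j\ge1$, the function $\psi_j$ equals $\frac12\|(x-a_j)^-\|^2$ plus a constant. It is convex and nonincreasing, with gradient $y_j=(x-a_j)^-$, and $\psi_j-\frac12\|\cdot\|^2$ is concave. Where $j$ is active, $\Phi(x-a_j)\le\bar t$. Consequently $\psi$ is nonincreasing and admissible, with a nonrandom Lipschitz constant $r$ independent of $\omega$.

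Define
$$D(x)=\psi_0(x)-\psi(x),\qquad W(x)=\sum_{j\text{ active at }x}\min\Big\{\delta_j,\frac{\delta_j^2}{2\|y_j\|^2}\Big\}.$$
For fixed $x$, the pairs $(x-a_j,\delta_j(x))$ of the active indices form a Poisson process. Its intensity is the law of $(\xi,\eta)$ restricted to $\Omega$, which has mass at most $1$. Therefore
$$\tfrac16\le\mathbb E\langle D\rangle\le1,\qquad\mathbb E\langle W\rangle\le\frac C{m\lambda},\qquad\mathbb E\langle\|\nabla\psi\|^2\rangle\ge\frac k6. \tag{15}$$
The upper bounds follow by summing over active indices and using (14). For the lower bounds, restrict to the event that exactly one index $j$ is active at $x$. On this event $D=\delta_j$ and $\nabla\psi=y_j$, and the restriction multiplies the intensity by at least $\exp(-1)$. Fubini's theorem then gives the means against $\omega$.

*Step 3* Let $\hat\psi(x)=\sup_z\{\psi(x+z)-\frac12\|z\|^2\}$, which is nonincreasing and $r$-Lipschitz. We show that
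$$D-W\le\hat\psi-\psi\le D+\tfrac12m\lambda^2,\qquad\|\nabla\hat\psi\|^2\le4(W+m\lambda^2)\quad\text{a.e.} \tag{16}$$
The upper bound on $\hat\psi-\psi$ follows from $\psi\le\psi_0$.

For the lower bound, fix $x$, and let $\mathcal I$ consist of the active indices with $\delta_j<2\|y_j\|^2$. For $j\in\mathcal I$ put $z_j=\delta_jy_j/\|y_j\|^2\le0$. Let $z$ be the componentwise minimum of these vectors and $0$. Then $\|z\|^2\le\sum_{j\in\mathcal I}\delta_j^2/\|y_j\|^2$. Monotonicity and convexity give
$$\psi_j(x+z)\ge\psi_j(x+z_j)\ge\psi_j(x)+\delta_j=\psi_0(x)\qquad\text{for }j\in\mathcal I.$$
For every other $j\ge0$,
$$\psi_j(x+z)\ge\psi_j(x)\ge\psi_0(x)-\sum_{i\text{ active},\ i\notin\mathcal I}\delta_i.$$
Hence $\hat\psi(x)\ge\psi(x+z)-\frac12\|z\|^2\ge\psi_0(x)-W(x)$, as required.

Where $\hat\psi$ is differentiable, its defining supremum is attained at $z=\nabla\hat\psi(x)$. Thus
$$\psi_0(x)-W(x)\le\psi_0(x+z)-\tfrac12\|z\|^2\le\psi_0(x)+m\lambda^2-\tfrac14\|z\|^2,$$
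which completes the proof of (16).

*Step 4* We choose the two sets. First take $\lambda=m^{-1/2}$ and $V_1=\mathrm{epi}(\hat\psi)$. By Lemma 1(a), $e=\psi$ and $h=\hat\psi$. Equations (15) and (16) give
$$\mathbb E\langle G\rangle\le3/2,\qquad\mathbb E\langle P\rangle\ge\sqrt m/C.$$

Next take $\lambda=m^{-2/3}$, and let $V_2$ be the epigraph of $u\mapsto-\psi(-u)$. Then $e(b)=-\hat\psi(-b)$, and (3) with Lemma 1(a) gives $h(b)=-\psi(-b)$. The bounds (15) also hold for the reflected density. For large $m$ we obtain
$$\mathbb E\langle G\rangle\ge\tfrac16-Cm^{-1/3}\ge\tfrac1{12},\qquad\mathbb E\langle P\rangle\le Cm^{-1/3}.$$

After enlarging $C$, each asserted strict inequality holds in expectation, and hence for some realization. We take the larger of the two values of $r$. □

### 5.3 Augmenting functions with unbounded level sets

The examples with unbounded level sets listed in [12, Sect. 4] all satisfy $\sigma(u)=\sigma(u^+)$. For such functions the multiplier can be of no use at all.

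**Proposition 5** (Zero gain) *Let $\sigma(0)=0$ and $\sigma(u)=\sigma(u^+)$ for all $u$. Let $V=\mathrm{epi}(p)$, where $p$ is finite, nonincreasing, and bounded above. Then $\sup_\mu d_b(c,\mu)=d_b(c,0)$ for all $b$ and all $c>0$.*

*Proof* Suppose that $\mu_i>0$ for some $i$. Start from the point $(b,\sup p)\in V$ and decrease its $i$th coordinate. The point stays in $V$ and $\sigma$ stays zero, so $d_b(c,\mu)=-\infty$.

Suppose instead that $\mu\le0$. For $(u,w)\in V$, the point $(b+(u-b)^+,w)$ also lies in $V$. Using it gives $d_b(c,\mu)\le w+c\sigma(u-b)$. Hence $d_b(c,\mu)\le d_b(c,0)$. □

On sets extending upward, $\frac12\|u\|^2$ and $\frac12\|u^+\|^2$ define the same penalized value. Propositions 3 and 5 show that only the first guarantees a gain from the multiplier.

## 6 Application to constrained optimization

Consider the problems
$$\min f_0(x)\quad\text{s.t. }x\in X,\ f(x)\le b,$$
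where $f_0:X\to\mathbb R$ and $f:X\to\mathbb R^m$. Let $p(b)$ be the optimal value. The set $V=\mathrm{epi}(p)$ extends upward in $u$-space, and
$$e_c(b)=\inf_{x\in X}\Big\{f_0(x)+\frac c2\|(f(x)-b)^+\|^2\Big\},$$
$$h_c(b)=\sup_\mu\inf_{x\in X}\Big\{f_0(x)+\frac{\|(\mu+c(f(x)-b))^+\|^2-\|\mu\|^2}{2c}\Big\}.$$
These are the quadratic penalty bound and the classical augmented Lagrangian bound. The fraction of the mean penalty gap that the multiplier removes is
$$\theta(c)=\frac{\langle h_c-e_c\rangle}{\langle p-e_c\rangle}.$$

**Proposition 6** (Fraction of the gap removed) *Let $p$ be finite and satisfy (5), and let $\omega$ be a positive density with Lipschitz logarithm. Assume that, for some $\alpha>0$, the product $c^\alpha\langle p-e_c\rangle$ has a finite positive limit as $c\to\infty$. Then every limit point $\theta$ of $\theta(c)$ satisfies*
$$\alpha\max\Big\{\frac2{m+1},\frac1{C\sqrt m}\Big\}\le\theta\le\alpha\min\{m,Cm^{1/3}\}.$$
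*In particular, $\theta(c)\to\alpha$ when $m=1$.*

*Proof* Put $\Delta(c)=\langle p-e_c\rangle$. Using a minimizing sequence for $e_c(b)$ gives $e_{\tau c}(b)\le e_c(b)+(\tau-1)P_c(b)$ for every $\tau>0$ and almost every $b$. Hence
$$\frac{\Delta(\tau c)}{\Delta(c)}\ge1-(\tau-1)\frac{\langle P_c\rangle}{\Delta(c)}.$$
The left side tends to $\tau^{-\alpha}$ as $c\to\infty$. Letting $\tau$ then approach $1$ from each side shows that $\langle P_c\rangle/\Delta(c)\to\alpha$.

By Sect. 2.2, Assumption 1 holds for large $c$, with $\epsilon\to0$. The result follows from Propositions 1 and 3. □

For example, let $m=1$, and let $p$ be finite and nonconstant with finitely many values. A jump of height $a$ at $b_0$ contributes $(\frac23+o(1))\,\omega(b_0)\,a\sqrt{2a/c}$ to $\Delta(c)$. Thus $\alpha=1/2$, and the multiplier asymptotically removes half of the mean gap.

## 7 Conclusions

The separation theorem of [12] does not need a multiplier, but at a fixed penalty parameter the multiplier has a definite mean value. For the quadratic augmenting function and bounded violations, we compared this value with the mean penalty. The best constants for general sets are $2/(m+1)$ and $m$. For sets extending upward and slowly varying densities, the best orders are $m^{-1/2}$ and $m^{1/3}$.

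We have not determined the best universal constants in the second result. The size of the gain for nonquadratic augmenting functions with bounded level sets also remains to be studied.

## References

1. Aubin, T.: Réduction du cas positif de l'équation de Monge–Ampère sur les variétés kählériennes compactes à la démonstration d'une inégalité. J. Funct. Anal. **57**, 143–153 (1984)
2. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
3. de Haan, L.: A spectral representation for max-stable processes. Ann. Probab. **12**, 1194–1204 (1984)
4. Dolgopolik, M.V.: Convergence analysis of primal-dual augmented Lagrangian methods and duality theory. arXiv:2409.13974 (2024)
5. Evans, L.C.: Partial Differential Equations, 2nd edn. American Mathematical Society, Providence (2010)
6. Feizollahi, M.J., Ahmed, S., Sun, A.: Exact augmented Lagrangian duality for mixed integer linear programming. Math. Program. **161**, 365–387 (2017)
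7. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser, New York (2013)
8. Gu, X., Ahmed, S., Dey, S.S.: Exact augmented Lagrangian duality for mixed integer quadratic programming. SIAM J. Optim. **30**, 781–797 (2020)
9. Huang, X.X., Yang, X.Q.: A unified augmented Lagrangian approach to duality and exact penalization. Math. Oper. Res. **28**, 533–552 (2003)
10. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. **55**, 257–266 (1986)
11. McCann, R.J.: A convexity principle for interacting gases. Adv. Math. **128**, 153–179 (1997)
12. Nedich, A., Ozdaglar, A.: A geometric framework for nonconvex optimization duality using augmented Lagrangian functions. J. Glob. Optim. **40**, 545–573 (2008)
13. Pagès, G., Wilbertz, B.: Sharp rate for the dual quantization problem. arXiv:1012.3441 (2010)
14. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
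15. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
16. Tian, G.: Canonical Metrics in Kähler Geometry. Birkhäuser, Basel (2000)
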